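# A Short Proof of Data-Dependent Regret Bounds for Constrained MABs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the *data-dependent* regret bound of Genalti, Stradi, Castiglioni, Marchesi, and Gatti for multi-armed bandits with adversarial losses and stochastic *hard constraints*. We give an elementary proof of this bound, for the same algorithm and the same learning rate. The only probabilistic tools are Hoeffding's inequality and one multiplicative Chernoff bound. The proof also reduces the first term of the bound by a factor $\sqrt{K\ln(1/\delta)}$, where $K$ is the number of actions and $\delta$ is the confidence parameter. Finally, rescaling the loss estimator removes the feasibility margin from the second term, which answers a question of those authors.

## 1 Introduction

In a *multi-armed bandit* (MAB) with hard constraints, the learner minimizes regret while keeping unknown expected costs below given thresholds at every round (see, *e.g.*, Pacchiano et al., 2021). Without constraints, the regret can be made to scale with the square root of the benchmark's loss rather than that of the horizon (see, *e.g.*, Lee et al., 2020).

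Genalti et al. (2025) extended such guarantees to hard constraints. Their main result, Theorem 4, bounds the regret of an algorithm called SOLB by

$$
\widetilde{\mathcal O}\left(\frac{K\ln(1/\delta)}{\rho}\sqrt{D}+\frac1\rho\sqrt{KL^*\ln(1/\delta)}\right), \tag{1}
$$

with loss-independent additive terms left implicit. Here $L^*$ is the benchmark's loss, $\rho$ is the margin of a known feasible strategy, and $D$ is the sum of squared loss differences between these two strategies.

Their proof partitions the rounds and counts one part through a reverse Markov inequality. It also uses three forms of Freedman's inequality and ends by solving a quadratic inequality in the regret. This leads to the following question:

<p align="center"><i>Does the bound have a short proof from first principles?</i></p>

We show that it does. Related works are discussed in Appendix A.

### 1.1 Original Contributions

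SOLB plays a mixture of the known feasible strategy and an *online mirror descent* (OMD) iterate. We bound the cost of mixing and the loss of the iterates separately.

**Cost of Mixing.** The mixing weight is controlled by the confidence width of the strategy that is *actually played*. This observation appears in the worst-case analyses of Hutchinson et al. (2024) and Zuo and Stradi (2026). We square it and apply Jensen's inequality, which bounds the sum of squared weights by a harmonic sum. All rounds are treated alike, so the counting argument and its $K/\rho^6$ remainder disappear.

**Loss of the Iterates.** We keep every estimate in multiplicative form, so the analysis is a chain of three linear inequalities. It needs no variance computation, strengthened Freedman inequality, or quadratic inequality. We also prove the required OMD inequality directly, and we assume no lemma from the papers above.

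## 2 Constrained Multi-Armed Bandits

There are $K$ actions, $m$ constraints, and $T$ rounds. We write $[n]=\{1,\dots,n\}$, denote the probability simplex by $\Delta_K$, and read vector inequalities entrywise. Sums over $t$ range over $[T]$.

At round $t$, an adaptive adversary picks $\ell_t\in[0,1]^K$ from the past history. The learner picks $x_t\in\Delta_K$, draws $a_t\sim x_t$, and observes $\ell_t(a_t)$ and the costs $g_{t,i}(a_t)$ for $i\in[m]$. Each $g_{t,i}\in[0,1]^K$ is a fresh independent sample from a fixed distribution with unknown mean $g_i$. We write $\mathbb E_t$ for expectation given $\ell_t$ and the history before round $t$.

A strategy $x$ is *feasible* if $g_i^\top x\le\alpha_i$ for all $i$, where the thresholds $\alpha_i\in[0,1]$ are known. A run is *safe* if every $x_t$ is feasible.

**Assumption 1 (A known strictly feasible strategy).** The learner is given $x^\diamond\in\Delta_K$ and its costs $\theta_i=g_i^\top x^\diamond$. The margin $\rho:=\min_i(\alpha_i-\theta_i)$ satisfies $\rho\ge 12K/T$.

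Let $x^*$ be a feasible strategy of smallest total loss in hindsight, and set

$$
L^*=\sum_t\ell_t^\top x^*,\qquad D=\sum_t\big(\ell_t^\top(x^\diamond-x^*)\big)^2,\qquad R_T=\sum_t\ell_t^\top x_t-L^*.
$$

For $\delta\in(0,1)$, let

$$
\iota=\ln\frac{TKm}{\delta},\qquad H=\ln\frac{\lceil\ln T\rceil\lceil3\ln T\rceil}{\delta}.
$$

Assumption 1 gives $T\ge12K$, so $\ln T>2$ and $H>3$. As in the original statement, $\widetilde{\mathcal O}$ hides constants and logarithmic factors that do not involve $\delta$.

## 3 Learning Safely With Elementary Tools

This section introduces the sets on which OMD runs and the one martingale inequality that we use. All proofs are in Appendix B.

### 3.1 Cost Estimates and Decision Spaces

Let $N_t(a)$ count the plays of $a$ *before* round $t$. Let $\widehat g_{t,i}(a)$ be the average cost observed in those plays, or $0$ if there are none. Define

$$
\beta_t(a)=\min\left\{1,\sqrt{\frac{4\iota}{\max\{1,N_t(a)\}}}\right\},
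$$

$$
\mathcal S_t=\left\{x\in\Delta_K:\ x\ge\tfrac1T\mathbf 1,\ \ (\widehat g_{t,i}-\beta_t)^\top x\le\alpha_i+\tfrac KT\ \ \forall i\in[m]\right\}.
$$

Let $\mathcal E$ be the event that $|\widehat g_{t,i}(a)-g_i(a)|\le\beta_t(a)$ for all $i$, $a$, and $t\le T+1$. We compare the OMD iterates with the smoothed benchmark

$$
u=\left(1-\tfrac KT\right)x^*+\tfrac1T\mathbf 1 .
$$

**Lemma 1.** *We have $\mathbb P(\mathcal E)\ge1-\delta$ and $\sum_t\ell_t^\top u\le L^*+K$. On $\mathcal E$, every $\mathcal S_t$ contains $u$.*

### 3.2 A Multiplicative Chernoff Bound

The following inequality is standard. Positive values of $s$ control the upper tail, and negative values control the lower tail.

**Lemma 2.** *Let $X_t\in[0,1]$ be determined by the end of round $t$. Fix $s\in\mathbb R$ and $p\in(0,1)$. With probability at least $1-p$,*

$$
s\sum_tX_t\le(e^s-1)\sum_t\mathbb E_t[X_t]+\ln(1/p).
$$

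## 4 Data-Dependent Guarantees Under Hard Constraints

We first recall the algorithm and then state its guarantees.

### 4.1 The SOLB Algorithm

**Algorithm 1: SOLB (Genalti et al., 2025).** Given $\eta>0$, set $\kappa=e^{1/\ln T}$, $y_1=\frac1K\mathbf 1$, $h_1=2K\mathbf 1$, and $\eta_{1,a}=\eta$ for all $a$. At each round $t$:

1. Compute the pessimistic costs $c_{t,i}=\min\{1,(\widehat g_{t,i}+\beta_t)^\top y_t\}$. Let $\gamma_t$ be the smallest $\gamma\ge0$ such that
$$\gamma\theta_i+(1-\gamma)c_{t,i}\le\alpha_i\qquad\forall i\in[m].\tag{2}$$
2. Play $x_t=\gamma_tx^\diamond+(1-\gamma_t)y_t$, and set $\widehat\ell_t(a)=\ell_t(a)\mathbb 1\{a_t=a\}/x_t(a)$.
3. Take the log-barrier OMD step
$$y_{t+1}=\operatorname*{arg\,min}_{y\in\mathcal S_{t+1}}\ \widehat\ell_t^\top y+\sum_a\frac1{\eta_{t,a}}\left(\frac{y(a)}{y_t(a)}-1-\ln\frac{y(a)}{y_t(a)}\right).$$
4. For each $a$ with $1/y_{t+1}(a)>h_t(a)$, set $h_{t+1}(a)=2/y_{t+1}(a)$ and $\eta_{t+1,a}=\kappa\eta_{t,a}$. For the other actions, keep both values.

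Our $y_t$ and $\gamma_t$ are the $\widetilde x_t$ and $\gamma_{t-1}$ of the original analysis. Solving (2) gives the original formula $\max_i(c_{t,i}-\alpha_i)/(c_{t,i}-\theta_i)$. The maximum is understood to range over constraints with $c_{t,i}>\alpha_i$, and it is $0$ if there are none.

By Lemma 1, no $\mathcal S_t$ is empty on $\mathcal E$. All our guarantees hold within $\mathcal E$, so the rule for an empty set does not affect them. For definiteness, we keep $y_{t+1}=y_t$ in that case.

The value $\gamma=1-\rho$ satisfies (2), because $(1-\rho)\theta_i+\rho c_{t,i}\le\theta_i+\rho\le\alpha_i$. Hence $x_t\ge\rho y_t>0$, and

$$
\widehat\ell_t\ge0,\qquad \mathbb E_t[\widehat\ell_t]=\ell_t\in[0,1]^K,\qquad \rho\,\widehat\ell_t^\top y_t\le1. \tag{3}
$$

### 4.2 Theoretical Guarantees of SOLB

Safety follows directly from (2).

**Theorem 1.** *SOLB is safe on $\mathcal E$, and hence with probability at least $1-\delta$.*

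The regret analysis uses three lemmas. The first bounds the mixing weights, using the fact that (2) is tight for some constraint whenever $\gamma_t>0$.

**Lemma 3.** *On $\mathcal E$, outside an event of probability at most $\delta$,*

$$
\sqrt{\sum_t\gamma_t^2}\le\frac9\rho\sqrt{K\iota\ln T}.
$$

The second is a pathwise OMD bound. Its negative term comes from the increasing learning rates, as in Agarwal et al. (2017) and Lee et al. (2020).

**Lemma 4.** *Let $h=h_{T+1}$. On $\mathcal E$,*

$$
\left(1-\frac{5\eta}{2\rho}\right)\sum_t\widehat\ell_t^\top y_t\le\sum_t\widehat\ell_t^\top u-\frac{h^\top u}{10\eta\ln T}+\frac{2K\ln T}{\eta}.
$$

Lemma 2 then replaces the estimated losses on both sides by true losses. The negative term cancels the additive error on the benchmark's side.

**Lemma 5.** *Fix $\eta\le\rho/(40H\ln T)$. Let $n=1$ if $x^*$ is deterministic and $n=K$ otherwise, and put $\lambda=20\eta(H+\ln n)(\ln T)/\rho$. On $\mathcal E$, outside an event of probability at most $2\delta$,*

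$$
\sum_t\ell_t^\top y_t\le e^{2\lambda}(L^*+K)+\frac{4K\ln T}{\eta}.
$$

Lemmas 3 and 5, combined through the Cauchy–Schwarz inequality, give the main result.

**Theorem 2.** *Let $\delta\in(0,1)$, $\rho\ge12K/T$, and*

$$
\eta=\min\left\{\frac{\rho}{40H\ln T\ln(H/\delta)},\ \sqrt{\frac{K}{L^*\ln(1/\delta)}}\right\}.
$$

*With probability at least $1-4\delta$, SOLB is safe and*

$$
R_T\le\widetilde{\mathcal O}\Bigg(\underbrace{\frac1\rho\sqrt{KD\ln(1/\delta)}}_{\text{Safety Complexity}}+\underbrace{\frac1\rho\sqrt{KL^*\ln(1/\delta)}}_{\text{Bandit Complexity}}\Bigg)+C.
$$

*The remainder $C$ does not depend on the losses. It is $\widetilde{\mathcal O}(K\ln^2(1/\delta)/\rho)$ if $x^*$ is deterministic or $\delta\le1/K$, and $\widetilde{\mathcal O}(K^{1+1/H}/\rho^2)$ otherwise.*

This is the bound (1) with a smaller first term and an explicit remainder.

**Remark 1 (On the remainder).** Some remainder is necessary: if $x^\diamond$ never incurs a loss, then (1) vanishes, but SOLB still tries other actions. The original proof drops two additive terms, of orders $K\ln(1/\delta)/\rho^6$ and $K\ln^2(1/\delta)/\rho$. It also treats the benchmark as fixed in its martingale bounds. In that case, Theorem 2 needs only the second term.

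The larger remainder arises only when the benchmark depends on the run and $\delta>1/K$. Its exponent satisfies $1/H\le1/(2\ln\ln T)$. It can be avoided by running SOLB with $\min\{\delta,1/K\}$ in place of $\delta$, which changes only hidden logarithms.

**Remark 2 (On the learning rate).** As in the original theorem, $\eta$ is fixed before play and tuned with $L^*$. If only an upper bound on $L^*$ is known, the same proof works with that bound in place of $L^*$.

**Remark 3 (On the decomposition).** The original proof applies the OMD analysis to a regret weighted by $1-\gamma_t$. These weights need not be monotone, so the Bregman terms do not directly telescope. We avoid this step by bounding the unweighted loss of $y_t$.

### 4.3 A Margin-Free Bandit Complexity

Genalti et al. (2025) ask whether the factor $1/\rho$ can be removed from the second term. It can, by placing the weight $1-\gamma_t$ inside the estimator.

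**Corollary 1.** *Suppose that $x^*$ is deterministic or $\delta\le1/K$. Run Algorithm 1 with $(1-\gamma_t)\widehat\ell_t$ in place of $\widehat\ell_t$ in Step 3, and with $\eta=\min\{1/(40H\ln T),\sqrt{K/(L^*\ln(1/\delta))}\}$. With probability at least $1-4\delta$, the run is safe and*

$$
R_T\le\widetilde{\mathcal O}\left(\frac1\rho\sqrt{KD\ln(1/\delta)}+\sqrt{KL^*\ln(1/\delta)}+K\ln(1/\delta)\right).
$$

The dependence on $\rho$, $D$, and $L^*$ now has the same form as the lower bound stated in their Theorem 5.

# Appendix

Appendix A discusses related works and the origin of the ideas we use. Appendix B contains all the proofs.

## A Related Works

**Data-Dependent Regret Bounds.** Foster et al. (2016) analyze log-barrier OMD through multiplicative comparisons with the benchmark. Lykouris et al. (2018) use this viewpoint for high-probability small-loss bounds, and Lemma 5 follows it. Agarwal et al. (2017) obtain a negative regret term from increasing learning rates. Lee et al. (2020) use that term to absorb the fluctuations of unbiased estimators. Lemma 4 rederives their inequality, and the cancellation in Lemma 5 is their idea. We carry it out with a truncation and Lemma 2 in place of their strengthened Freedman inequality.

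**Constrained Online Learning.** SOLB, its safety guarantee, the bound (1), and the use of Cauchy–Schwarz to introduce $D$ are due to Genalti et al. (2025). We know of no other proof of that bound. The mixing rule appears earlier in Stradi et al. (2024).

Hutchinson et al. (2024) split the regret into a cost of safety and the regret of optimistic iterates. They control the former by confidence widths at the played points. Zuo and Stradi (2026, Section 3.3) state the identity that opens our proof of Lemma 3, and they use the analogue of $x_t\ge\rho y_t$ in Markov decision processes. Both works prove worst-case $\sqrt T$ bounds, for which the sum of the mixing weights suffices. The data-dependent bound uses the sum of their squares.

## B Omitted Proofs

### B.1 Elementary Tools

**Proof of Lemma 1.** The average of $k$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $r$ with probability at most $2e^{-2kr^2}$ (Hoeffding, 1963). For each action and constraint, the successive observed costs are i.i.d. Taking $r=\sqrt{4\iota/k}$ and a union bound over $a$, $i$, and $k\le T$ gives $\mathbb P(\mathcal E^c)\le2TKm\,e^{-8\iota}\le\delta$. Width $1$ is always valid.

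Since $u\le x^*+\frac1T\mathbf 1$, we have $\ell_t^\top u\le\ell_t^\top x^*+K/T$. On $\mathcal E$, we likewise have $(\widehat g_{t,i}-\beta_t)^\top u\le g_i^\top u\le\alpha_i+K/T$. Finally, $u\in\Delta_K$ and $u\ge\frac1T\mathbf 1$. ∎

**Proof of Lemma 2.** By convexity,

$$
\mathbb E_t[e^{sX_t}]\le1+(e^s-1)\mathbb E_t[X_t]\le\exp\big((e^s-1)\mathbb E_t[X_t]\big).
$$

Thus $\exp\big(s\sum_tX_t-(e^s-1)\sum_t\mathbb E_t[X_t]\big)$ has expectation at most $1$. Apply Markov's inequality. ∎

### B.2 Safety and Mixing Weights of SOLB

**Proof of Theorem 1.** On $\mathcal E$ we have $g_i^\top y_t\le c_{t,i}$, so (2) gives $g_i^\top x_t\le\alpha_i$. ∎

**Proof of Lemma 3.** On $\mathcal E$ we have $y_t\in\mathcal S_t$, and hence $c_{t,i}-\alpha_i\le2\beta_t^\top y_t+K/T$. If $\gamma_t>0$, then (2) is an equality for some $i$, so

$$
\rho\gamma_t\le\gamma_t(\alpha_i-\theta_i)=(1-\gamma_t)(c_{t,i}-\alpha_i)\le2\beta_t^\top x_t+\frac KT .
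$$

The last step uses $(1-\gamma_t)y_t\le x_t$. The resulting bound also holds when $\gamma_t=0$.

Summing over the plays of each action gives $\sum_t\beta_t(a_t)^2\le4K\iota(2+\ln T)\le8K\iota\ln T$. By Jensen's inequality and Lemma 2 with $s=-1$, with probability at least $1-\delta$,

$$
\sum_t(\beta_t^\top x_t)^2\le\sum_t\mathbb E_t[\beta_t(a_t)^2]\le\frac{8K\iota\ln T+\ln(1/\delta)}{1-1/e}\le16K\iota\ln T .
$$

The triangle inequality in $\mathbb R^T$ now gives

$$
\rho\sqrt{\sum_t\gamma_t^2}\le8\sqrt{K\iota\ln T}+\frac K{\sqrt T}\le9\sqrt{K\iota\ln T}.\qquad∎
$$

### B.3 Cumulative Loss of the OMD Iterates

Step 4 maintains $1/y_t(a)\le h_t(a)\le h(a)\le2T$. Each increase more than doubles the threshold, which starts at $2K$. Each action therefore has at most $\log_2T$ increases, so $\eta_{t,a}\le e^{1/\ln2}\eta\le5\eta$.

**Proof of Lemma 4.** Define

$$
f_{t,a}=\frac{u(a)}{y_t(a)}+\ln\big(Ty_t(a)\big)\ \ge\ \frac{u(a)}{y_t(a)}\ \ge\ 0 .
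$$

Fix $t$, and write $z_a=\eta_{t,a}y_t(a)\widehat\ell_t(a)\ge0$ and $r_a=y_{t+1}(a)/y_t(a)$. Since $u\in\mathcal S_{t+1}$, first-order optimality in Step 3 gives

$$
\sum_a\left[\widehat\ell_t(a)+\frac1{\eta_{t,a}}\left(\frac1{y_t(a)}-\frac1{y_{t+1}(a)}\right)\right]\big(u(a)-y_{t+1}(a)\big)\ge0.
$$

This rearranges to

$$
\widehat\ell_t^\top(y_t-u)\le\sum_a\frac1{\eta_{t,a}}\left[(1+z_a)(1-r_a)+\frac{u(a)}{y_t(a)}-\frac{u(a)}{y_{t+1}(a)}\right].
$$

The inequality $w\ge1+\ln w$, applied at $w=(1+z_a)r_a$, yields

$$
(1+z_a)(1-r_a)\le z_a-\ln(1+z_a)-\ln r_a\le\tfrac12z_a^2-\ln r_a .
$$

By (3), we also have $\sum_az_a^2/\eta_{t,a}\le5\eta(\widehat\ell_t^\top y_t)^2\le(5\eta/\rho)\widehat\ell_t^\top y_t$. Therefore

$$
\left(1-\frac{5\eta}{2\rho}\right)\widehat\ell_t^\top y_t-\widehat\ell_t^\top u\le\sum_a\frac{f_{t,a}-f_{t+1,a}}{\eta_{t,a}}. \tag{4}
$$

For each $a$, summation by parts and $f_{T+1,a}\ge0$ give

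$$
\sum_t\frac{f_{t,a}-f_{t+1,a}}{\eta_{t,a}}
\le\frac{f_{1,a}}\eta-\sum_t\left(\frac1{\eta_{t,a}}-\frac1{\eta_{t+1,a}}\right)f_{t+1,a}
\le\frac{f_{1,a}}\eta-\frac{u(a)(h(a)-2K)}{10\eta\ln T}.
$$

For the last inequality, note that every subtracted term is nonnegative. If the rate of $a$ never increases, then $h(a)=2K$. Otherwise, keep only the term of its last increase. There $f_{t+1,a}\ge u(a)h(a)/2$, and the coefficient is $(\kappa-1)/\eta_{t+1,a}\ge1/(5\eta\ln T)$.

Now sum (4) over $t$. The claim follows because

$$
\sum_af_{1,a}+\frac{K}{5\ln T}=K+K\ln\frac TK+\frac K{5\ln T}\le2K\ln T.\qquad∎
$$

**Proof of Lemma 5.** Let $\varepsilon=\eta H/\rho$, so that $5\eta/(2\rho)\le\varepsilon\le\min\{1/40,\lambda/20\}$.

*The iterates.* Apply Lemma 2 to $X_t=\rho\,\widehat\ell_t^\top y_t$ with $s=-\varepsilon$ and $p=\delta$. Since $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$ and $\ln(1/\delta)\le H$, with probability at least $1-\delta$,

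$$
(1-\varepsilon)\sum_t\ell_t^\top y_t\le\sum_t\widehat\ell_t^\top y_t+\frac1\eta. \tag{5}
$$

*The benchmark.* Fix $v\in\Delta_K$. For each $b=2^j$ with $1\le j\le\lceil\log_2(2T)\rceil$, apply Lemma 2 to

$$
X_t=\min\{1,\rho\,\widehat\ell_t^\top v/b\},\qquad s=\lambda,\qquad p=e^{-H}/n .
$$

There are at most $3\ln T\le\delta e^H$ values of $b$, so these bounds all hold with probability at least $1-\delta/n$.

One of these values satisfies $h^\top v\le b\le2h^\top v$. For this value the truncation is inactive, because (3) gives $\rho\widehat\ell_t(a)\le1/y_t(a)\le h(a)$. Using $\mathbb E_t[X_t]\le\rho\,\ell_t^\top v/b$, we obtain

$$
\sum_t\widehat\ell_t^\top v\le\frac{e^\lambda-1}{\lambda}\sum_t\ell_t^\top v+\frac{2(H+\ln n)\,h^\top v}{\rho\lambda}
\le e^\lambda\sum_t\ell_t^\top v+\frac{h^\top v}{10\eta\ln T}. \tag{6}
$$

If $x^*$ is deterministic, take $v=u$. Otherwise, take a union bound over the $K$ vertices of the simplex and use that (6) is linear in $v$. In both cases, (6) holds for $u$ with probability at least $1-\delta$.

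*Combining the bounds.* Chaining (5), Lemma 4, and (6) cancels the terms in $h^\top u$. With Lemma 1, this leaves

$$
(1-\varepsilon)^2\sum_t\ell_t^\top y_t\le e^\lambda(L^*+K)+\frac{3K\ln T}\eta .
$$

The claim follows from $(1-\varepsilon)^{-2}\le1+3\varepsilon\le\min\{e^\lambda,4/3\}$. ∎

### B.4 Cumulative Regret of SOLB

**Proof of Theorem 2.** We may assume $\delta<1/4$, since otherwise there is nothing to prove. Then $\ln(1/\delta)>1$, and $\iota$, $H+\ln n$, and $\ln(H/\delta)$ are all $\widetilde{\mathcal O}(\ln(1/\delta))$. Lemma 5 applies because $\ln(H/\delta)>1$. With probability at least $1-4\delta$, the event $\mathcal E$ and the conclusions of Lemmas 3 and 5 all hold. The run is then safe by Theorem 1.

Losses are nonnegative, so

$$
\ell_t^\top x_t\le\ell_t^\top y_t+\gamma_t\,\ell_t^\top(x^\diamond-x^*)+\gamma_t\,\ell_t^\top x^* .
$$

Sum over $t$ and apply Cauchy–Schwarz to the last two terms, using $\sum_t(\ell_t^\top x^*)^2\le L^*$. Lemmas 3 and 5 give

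$$
R_T\le\frac9\rho\sqrt{K\iota\ln T}\left(\sqrt D+\sqrt{L^*}\right)+\underbrace{(e^{2\lambda}-1)L^*+e^{2\lambda}K+\frac{4K\ln T}{\eta}}_{=:Q}.
$$

The first term has the required order. It remains to substitute $\eta$ in $Q$. Note that $2\lambda\le1+(\ln n)/H$.

If $\lambda\le1$, then $Q\le7\lambda L^*+8K+4K(\ln T)/\eta$. The choice of $\eta$ gives

$$
\eta L^*\le\sqrt{\frac{KL^*}{\ln(1/\delta)}},\qquad
\frac K\eta\le\sqrt{KL^*\ln(1/\delta)}+\frac{40KH\ln T\ln(H/\delta)}{\rho}.
$$

Hence

$$
Q\le\widetilde{\mathcal O}\left(\frac1\rho\sqrt{KL^*\ln(1/\delta)}+\frac{K\ln^2(1/\delta)}\rho\right).
$$

If $\lambda>1$, then $\ln n>H$, so $x^*$ is not deterministic and $\delta>1/K$. The definition of $\lambda$ gives $1/\eta<40\ln K\ln T/\rho$. Since $L^*\le K/\eta^2$ and $e^{2\lambda}\le eK^{1/H}$, we get $Q\le\widetilde{\mathcal O}(K^{1+1/H}/\rho^2)$. This quantity also dominates $K\ln^2(1/\delta)/\rho$ whenever $\delta>1/K$. ∎

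### B.5 Cumulative Regret With the Rescaled Estimator

**Proof of Corollary 1.** Again assume $\delta<1/4$. The proofs of Theorem 1 and Lemma 3 do not involve the loss estimator, so both still apply. The proofs of Lemmas 4 and 5 use only (3) about the estimator, and only feasibility about $x^*$.

Since $(1-\gamma_t)y_t\le x_t$, the rescaled estimator satisfies (3) for the losses $\ell'_t=(1-\gamma_t)\ell_t$, with $1$ in place of $\rho$. Lemma 5 therefore applies to these losses with $\lambda=20\eta(H+\ln n)\ln T\le1$. As $\sum_t{\ell'_t}^{\top}x^*\le L^*$, with probability at least $1-4\delta$,

$$
\begin{aligned}
R_T&=\sum_t\gamma_t\,\ell_t^\top(x^\diamond-x^*)+\sum_t{\ell'_t}^{\top}(y_t-x^*)\\
&\le\frac9\rho\sqrt{KD\iota\ln T}+7\lambda L^*+8K+\frac{4K\ln T}\eta .
\end{aligned}
$$

Substituting $\eta$ as in Appendix B.4 gives the claim. ∎
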